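# Does tree length determine a population's history?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the coalescent, the distribution of the number of segregating sites at a locus is equivalent to that of the total length of the genealogy. We show that this distribution determines the population size history for samples of size two, three and four, and fails to do so for every larger sample. In particular, for five or more individuals there are non-constant histories that reproduce Watterson's constant-size distribution exactly. We also find the smoothness threshold above which identifiability returns. For a sample of size $n$ it is asymptotically $n/\log_2 n$ derivatives.

## 1. Introduction

Counting the segregating sites in a sample of sequences is a standard way to measure the size of a population [17]. With many loci one sees the whole distribution of this count, and so, in principle, the whole distribution of the length of the genealogy. The length has been studied under variable population size [4, 12], estimated from genomes [18], and used as the hidden state in demographic inference [16].

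Kim, Mossel, Rácz and Ross [8] noted that the law of the coalescent tree determines the population history, and they bounded the number of pairwise coalescence times needed to learn it. For a pair of individuals, knowing the tree and knowing its length are the same thing. For a larger sample they are not, and we ask whether the law of the length still determines the history.

One might expect it to, since one unknown function is being recovered from one observed function. The answer turns out to be yes for at most four individuals and no for five or more (Theorem 1.1).

### 1.1 Tree length under the coalescent

A *history* is a measurable function $N:[0,\infty)\to(0,\infty)$, the size of a panmictic haploid population $t$ generations ago. We write
$$\lambda=1/N,\qquad \Lambda(t)=\int_0^t\lambda,\qquad S=e^{-\Lambda},\qquad f=\lambda S,$$
and assume that $\Lambda$ is finite and tends to infinity. Histories that agree almost everywhere are identified. The function $f$ is the density of a pairwise coalescence time, and it determines $N=S/f$.

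Sample $n\ge2$ individuals and put $m=n-1$. Each pair of lineages merges at rate $\lambda(t)$. Let $t_j$ be the time at which the number of lineages drops to $j$. These times have joint density
$$c_n\prod_{j=1}^m f(t_j)S(t_j)^{j-1},\qquad t_1>\dots>t_m>0,\tag{1.1}$$
where $c_n=\prod_{k=2}^n\binom k2$. The length of the tree is
$$\ell_n=2t_1+t_2+\dots+t_m .$$

Under the infinite sites model with known mutation rate $\mu$, the number of segregating sites has generating function $z\mapsto\mathbb E e^{-\mu(1-z)\ell_n}$. Its law and the law of $\ell_n$ therefore determine each other. For the constant history $N\equiv N_0$ one has the classical formula
$$\mathbb P(\ell_n\le x)=\big(1-e^{-x/(2N_0)}\big)^{n-1}.\tag{1.2}$$

Call a history *regular* if $\log N$ has bounded variation on some interval $[0,T]$ with $T>0$. Piecewise constant and piecewise exponential histories are regular.

### 1.2 Results overview and applications

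**Theorem 1.1.**

(a) *If $n\le4$, two regular histories that give the same law of $\ell_n$ are equal.*

(b) *If $n\ge5$, then for all $N_0,\varepsilon>0$ there is a continuum of regular histories for which (1.2) holds for every $x\ge0$. They are continuous on $[0,\infty)$ and real analytic on $(0,\infty)$, and they satisfy $N(0)=N(\infty)=N_0$ and $\sup|N/N_0-1|<\varepsilon$.*

Thus counts of segregating sites among $n$ individuals at independent loci cannot distinguish the histories in (b) from a constant population, whatever the mutation rate and the number of loci. The proof gives families of such histories with any finite number of parameters.

The same ambiguity occurs near every reasonable history.

**Theorem 1.2.** *Let $n\ge5$ and $\varepsilon>0$, and let $N$ be a continuous history with a finite positive limit at infinity. There is a continuum of regular histories $\widetilde N$ with $\sup|\widetilde N/N-1|<\varepsilon$ that share a single law of $\ell_n$.*

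Both theorems are governed by the zeros of a Dirichlet polynomial. Define
$$P_n(s)=\sum_{k=2}^n(-1)^k\binom nk\Big(\frac2k\Big)^{s},\qquad \alpha_n=\sup\{\operatorname{Re}s:P_n(s)=0\},\tag{1.3}$$
with $\alpha_2=-\infty$. Identifiability fails exactly when $\alpha_n>0$. Proposition 2.2 below gives the following rounded values.

| $n$ | 3 | 4 | 5 | 6 | 7 | $n\to\infty$ |
|---|---|---|---|---|---|---|
| $\alpha_n$ | $-2.71$ | $-0.39$ | $0.91$ | $1.83$ | $2.54$ | $\sim n/\log_2n$ |

Our examples oscillate infinitely often as $t\to0$, as any such examples must (Theorem 2.1(c)). One could try to avoid them by assuming that the very recent past is known. This restores identifiability, but the amount of data required remains large.

**Corollary 1.3.** *Let $n\ge5$ and $0<\gamma<\alpha_n$. There are a non-constant history $N_*$ and a constant $C$ such that the following holds for all $N_0>0$ and $0<\delta<1$. Consider the equally likely hypotheses*
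$$H_1:\ N\equiv N_0,\qquad\quad H_2:\ N(t)=\begin{cases}N_0,&t<\delta N_0,\\ N_0N_*(t/N_0),&t\ge\delta N_0.\end{cases}$$
*A test based on the exact lengths $\ell_n$ at $L$ independent loci is correct with probability at most $(1+\mathcal E)/2$, where*
$$\mathcal E^2\le CL\,\delta^{1+2\gamma}.$$
*In contrast, the number of pairwise coalescence times needed to be correct with probability $0.95$ stays bounded as $\delta\to0$.*

Taking $\delta=1/N_0$ makes the two histories agree during the first generation. The number of loci needed then grows at least like $N_0^{2.8}$ for samples of five, and at least like $N_0^{6}$ for samples of seven. For samples of two it does not grow at all.

### 1.3 Organization of the paper

Section 2 states our results on the exponent $\alpha_n$ and reviews related work. Section 3 proves the uniqueness statements, and Section 4 constructs histories with equal length distributions. Section 5, which is independent of Sections 3 and 4, locates the zeros of $P_n$. We close with a discussion and open problems.

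## 2. A critical exponent

The polynomial $P_n$ measures how short trees respond to the recent past. If $f$ is perturbed near zero by a small multiple of $t^s$, then the leading change in the law of $\ell_n$ is proportional to $P_n(s)$. A zero $s=\sigma+i\omega$ therefore makes the perturbation $t^\sigma\cos(\omega\log t)$ invisible to first order. This perturbation has bounded variation near zero when $\sigma>0$, and it has $k$ continuous derivatives when $k<\sigma$. The next theorem shows that this heuristic gives the right threshold.

**Theorem 2.1.** *Let $k\ge1$ be an integer.*

(a) *If $k>\alpha_n$, two histories that are $C^k$ on some $[0,T]$ and give the same law of $\ell_n$ are equal.*

(b) *If $k<\alpha_n$, the histories in Theorem 1.1(b) can be taken to be $C^k$ on $[0,\infty)$.*

(c) *For every $n$, if $N$ and $\widetilde N$ give the same law of $\ell_n$ and $\widetilde N\le N$ on some $(0,T)$, then $\widetilde N=N$.*

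By (c), piecewise constant and piecewise exponential models with finitely many epochs are identifiable for every $n$. The facts that we need about $\alpha_n$ are as follows.

**Proposition 2.2.**

(a) *For $3\le n\le7$, $\alpha_n$ is the unique real solution $s$ of $\binom n2=\sum_{k=3}^n\binom nk(2/k)^s$.*

(b) *We have $\alpha_n<0$ for $n\le4$ and $\alpha_n>0$ for $n\ge5$.*

(c) *As $n\to\infty$, $\alpha_n\sim n/\log_2n$.*

(d) *If $\beta>\alpha_n$, then $\inf_{\operatorname{Re}s\ge\beta}|P_n(s)|>0$. If $\gamma<\alpha_n$, then $P_n$ has infinitely many zeros with $\operatorname{Re}s>\gamma$ and $\operatorname{Im}s>0$.*

Setting $s=0$ in (a) explains why the change occurs at five. A set of four individuals has six pairs and five larger subsets, whereas a set of five has ten pairs and sixteen larger subsets.

### 2.1 Related theoretical work

The closest results in population genetics concern the expected site frequency spectrum. Myers, Fefferman and Patterson [13] found distinct histories with the same spectrum for all sample sizes, and hence the same *mean* tree length. Bhaskar and Song [3] restored identifiability by limiting the number of sign changes, and Theorem 2.1(c) is an elementary analogue of their result. Terhorst and Song [14] proved minimax lower bounds for estimation from the spectrum. These works concern expected branch lengths, which are linear in the history after a time change. Here we must match an entire distribution, which is a nonlinear problem.

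For fully observed coalescence times, Johndrow and Palacios [7] sharpened the testing bounds of [8] to exact error probabilities. The moments and the distribution of $\ell_n$ under a given history are computed in [4, 12]. We know of no earlier treatment of the inverse problem for $n\ge3$.

Linnik [10] studied when the law of a homogeneous statistic of an i.i.d. sample determines the parent law. The idea that complex zeros of a Dirichlet polynomial produce log-periodic counterexamples goes back to his work on linear forms [9]; see [6] for a modern instance. In those problems a transform reduces the question to a linear equation with exact scale invariance. Our equation has that form only to first order at $t=0$, and its solutions must remain probability densities on the whole half-line. To prove that our examples are smooth we use the parameter trick of Angenent [1].

## 3. Proof of uniqueness

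For $n=2$ the length is twice the pairwise coalescence time, and uniqueness is immediate. From now on $n\ge3$.

### 3.1 Background on functions of bounded variation

We take functions of bounded variation to be right-continuous and zero on the negative axis. Thus $u=\int\chi_a\,du(a)$, where $\chi_a=\mathbf 1_{[a,\infty)}$ and $du$ has an atom $u(0)$ at zero. For $\beta\ge0$ and $0<T\le\infty$, put
$$\|u\|_{\beta,T}=\int_{[0,T)}(t\wedge1)^{-\beta}\,|du|(t),\qquad \|u\|_\beta=\|u\|_{\beta,\infty}.$$
Let $V_\beta$ be the Banach space on which $\|u\|_\beta<\infty$. Let $V^T$ be the closed subspace of functions that vanish on $[0,T)$; as a set it does not depend on $\beta$. The norm of $V_\beta/V^T$ is $\|\cdot\|_{\beta,T}$.

For $t<T$ we have $|u(t)|\le(t\wedge1)^\beta\|u\|_{\beta,T}$. This bound and the identity $\chi_a\chi_b=\chi_{a\vee b}$ give
$$\|uv\|_{\beta+\beta',T}\le\|u\|_{\beta,T}\|v\|_{\beta',T},\qquad \Big\|\int_0^\cdot u\Big\|_{\beta,T}\le T\|u\|_{\beta,T}.\tag{3.1}$$
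The same pointwise bound shows that, for $\operatorname{Re}r>0$,
$$J_ru(t)=r\int_0^te^{-rx}u(x)\,dx\quad\text{is bounded from }V_\beta\text{ to }V_{\beta+1/2}.\tag{3.2}$$

A hat denotes the Laplace transform. We use two classical theorems.

**Wiener's lemma** [5, §4.18]. *Let $\nu$ be a finite complex measure on $[0,\infty)$ with no singular continuous part. If $\inf_{\operatorname{Re}\theta\ge0}|\hat\nu(\theta)|>0$, then $\nu$ has a convolution inverse that is a finite measure on $[0,\infty)$.*

**Titchmarsh's theorem** [15]. *Let $u,K\in L^1(0,T)$, and suppose that $K$ does not vanish a.e. on any interval $(0,\varepsilon)$. If $u*K=0$ a.e. on $(0,T)$, then $u=0$ a.e. on $(0,T)$.*

### 3.2 A multilinear formula for the length distribution

It is convenient to use the half-length $Y=\ell_n/2=t_1+(t_2+\dots+t_m)/2$. Let $c=0$ or $\operatorname{Re}c>0$, and write $\zeta=(\theta+c)/2$. For $g_1,\dots,g_m\in V_0$, define a function $M_c(g)=M_c(g_1,\dots,g_m)$ through its transform
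$$\widehat{M_c(g)}(\theta)=\frac{n!}2\,\zeta^{m-1}\int_{t_1>\dots>t_m>0}\prod_{j=1}^mg_j(t_j)\,e^{-\theta t_1-\zeta(t_2+\dots+t_m)}\,dt,\qquad\theta>0.\tag{3.3}$$
By (1.1), when $g_j=fS^{j-1}$ the function $M_0(g)$ is a constant multiple of the $(m-1)$st derivative of the density of $Y$. Nonzero values of $c$ are needed in Section 4.

**Lemma 3.1.** *Formula (3.3) defines a function $M_c(g)\in V_0$. If $\beta=\beta_1+\dots+\beta_m$ with all $\beta_j\ge0$, the following hold, with constants that are independent of $T$ and locally uniform on $\operatorname{Re}c>0$.*

(i) $\|M_c(g)\|_{\beta,T}\le C\prod_j\|g_j\|_{\beta_j,T}$.

(ii) *If $g_j\in V^T$ for some $j\ge2$, then $M_c(g)\in V^{3T/2}$.*

(iii) *If $\beta>0$, then $\|M_c(g)-M_0(g)\|_{\beta+1}\le C\prod_j\|g_j\|_{\beta_j}$.*

(iv) *We have $M_0(g)(0)=\prod_jg_j(0)$. Moreover, summing over the $m$ positions of $u$,*
$$\sum M_0(1,\dots,u,\dots,1)=Au,\qquad\text{where}\quad Au(t)=\sum_{k=2}^n(-1)^k\binom nk u(2t/k).$$

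*Proof.* By multilinearity and Fubini's theorem, it suffices to prove existence and (i)–(iii) for $g_j=\chi_{a_j}$. Put $b_j=\max(a_j,\dots,a_m)$. The region of integration is then $t_1>b_1$ and $b_j<t_j<t_{j-1}$ for $j\ge2$.

Integrate in the order $t_m,\dots,t_2$. Each step replaces an exponential $e^{-k\zeta t_j}$, with $k$ a positive integer, by $(e^{-k\zeta b_j}-e^{-k\zeta t_{j-1}})/(k\zeta)$. These $m-1$ steps cancel the factor $\zeta^{m-1}$. After integrating $t_1$ we obtain a linear combination, with coefficients depending only on $n$, of $2^{m-1}$ terms
$$\frac{e^{-\theta b_1-\zeta z}}{\theta+k\zeta},\qquad 0\le k<m,\qquad z=\sum_{j=2}^mb_{i(j)},\quad i(j)\le j.$$
In particular $z\ge b_2$. Up to a constant factor, such a term is the transform of
$$e^{-cz/2-c\kappa(t-y)}\chi_y(t),\qquad y=b_1+z/2,\quad\kappa=k/(k+2).\tag{3.4}$$

This function vanishes before $y$. Its total variation is $1$ if $c=0$, and at most $1+|c|/\operatorname{Re}c$ otherwise. Since $y\ge\max_ja_j$, we get (i). Since $y\ge b_1+b_2/2\ge3b_2/2$, we get (ii).

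For (iii), subtract $\chi_y$ from (3.4). The difference has bounded total variation, a jump of size at most $|c|y$ at $y$, and a derivative bounded by $|c|$ afterwards. Its $V_{\beta+1}$ norm is therefore at most $C(y\wedge1)^{-\beta}$.

For (iv), direct integration gives $M_0(1,\dots,1)=1$. Only $a_1=\dots=a_m=0$ contributes to the value at zero, which proves the first claim. When $c=0$, the exponent in (3.3) is the symmetric function $-\zeta(\sum_jt_j+\max_jt_j)$. Symmetrize the integral, substitute $x_j=e^{-\zeta t_j}$, and use
$$\int_{[0,1]^{m-1}}\min(x,x_2,\dots,x_m)\,dx_2\cdots dx_m=\frac{1-(1-x)^m}{m}.$$
The transform of the sum in (iv) becomes
$$\frac n2\int_0^\infty u(t)e^{-\zeta t}\big(1-(1-e^{-\zeta t})^m\big)dt=\sum_{k=2}^n(-1)^k\binom nk\frac k2\,\hat u(k\theta/2),$$
which is the transform of $Au$. ∎

The operator $A$ is bounded on every $V_\beta$, and it satisfies $At^s=P_n(s)t^s$.

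**Lemma 3.2.** *If $\beta\ge0$ and $\beta>\alpha_n$, then $A$ is invertible on $V_\beta/V^T$ for every $T\le1$. The norm of the inverse is bounded uniformly in $T$.*

*Proof.* The operators $U_xu(t)=e^{\beta x}u(e^{-x}t)$, $x\ge0$, form a semigroup of contractions for $\|\cdot\|_{\beta,T}$. We have $A=\int U_x\,\nu(dx)$, where
$$\nu=\sum_{k=2}^n(-1)^k\binom nk(2/k)^\beta\,\delta_{\log(k/2)},\qquad\hat\nu(\theta)=P_n(\beta+\theta).$$
By Proposition 2.2(d) and Wiener's lemma, $\nu$ has a finite convolution inverse $\nu'$. Then $\int U_x\,\nu'(dx)$ is the inverse of $A$. ∎

### 3.3 Proofs of Theorem 1.1(a) and Theorem 2.1(a), (c)

In this subsection $N$ and $\widetilde N$ give the same law of $\ell_n$, and $u=\tilde f-f$. We first show that agreement near zero is enough.

**Lemma 3.3.** *If $u=0$ a.e. on some $(0,T)$, then $\widetilde N=N$.*

*Proof.* Let $y<3T/2$. The event $Y\le y$ forces $t_2<T$. On this event only the factor $f(t_1)$ in (1.1) differs between the histories, and it differs only when $t_1\ge T$. In that case the constraint $t_1>t_2$ is automatic. Equality of the distribution functions at $y$ thus gives $(u*K)(y)=0$, where
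$$K(x)=\int_{\substack{t_2>\dots>t_m>0\\t_2+\dots+t_m\le2x}}\ \prod_{j=2}^mf(t_j)S(t_j)^{j-1}\,dt.$$
The function $K$ is bounded, and positive for $x>0$. By Titchmarsh's theorem, $u=0$ a.e. on $(0,3T/2)$. Iterating proves the lemma. ∎

**Proposition 3.4.** *Suppose that $N$ and $\widetilde N$ are regular. If $\|u\|_{\beta,T}<\infty$ for some $T>0$ and some $\beta\ge0$ with $\beta>\alpha_n$, then $\widetilde N=N$.*

*Proof.* Put $g_j=fS^{j-1}$ and $\tilde g_j=\tilde f\widetilde S^{j-1}$ on an interval $[0,T_0)$ where both have bounded variation, and set them to zero afterwards. Since $Y\ge t_1$, this truncation does not affect the density of $Y$ on $[0,T_0)$. Hence $M_0(g)=M_0(\tilde g)$ there. Evaluating at zero gives $f(0)=\tilde f(0)$, and we choose the unit of time so that this value is $1$.

As $T\to0$, both $\|g_j-1\|_{0,T}$ and $\|\tilde g_j-1\|_{0,T}$ tend to zero. We also have
$$\tilde g_j-g_j-u=u(\widetilde S^{j-1}-1)+f(\widetilde S^{j-1}-S^{j-1}),\qquad\widetilde S-S=-\int_0^\cdot u.$$
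By (3.1), it follows that $\|\tilde g_j-g_j-u\|_{\beta,T}=o(1)\|u\|_{\beta,T}$.

On $[0,T_0)$, telescoping gives
$$0=\sum_{j=1}^mM_0(\tilde g_1,\dots,\tilde g_{j-1},\tilde g_j-g_j,g_{j+1},\dots,g_m).$$
Replace $\tilde g_j-g_j$ by $u$ and every other argument by $1$. Parts (i) and (iv) of Lemma 3.1 yield $\|Au\|_{\beta,T}=o(1)\|u\|_{\beta,T}$. By Lemma 3.2, $\|u\|_{\beta,T}=0$ for small $T$, and Lemma 3.3 applies. ∎

*Proof of Theorem 1.1(a).* For $n\le4$ we have $\alpha_n<0$, so we may take $\beta=0$ in Proposition 3.4. ∎

*Proof of Theorem 2.1(c).* By Lemma 3.3, it suffices to rule out that the histories differ on $(0,T)$. If they do, then $\widetilde\Lambda\ge\Lambda$ on $[0,T]$, with strict inequality on some open subinterval $I$. Couple the trees by $\widetilde\Lambda(\tilde t_j)=\Lambda(t_j)$. On the event $Y<T$ we have $\widetilde Y\le Y$. The inequality is strict on $\{Y<T,\ t_1\in I\}$, which has positive probability. Hence $\mathbb E(\widetilde Y\wedge T)<\mathbb E(Y\wedge T)$, a contradiction. ∎

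*Proof of Theorem 2.1(a).* If $\tilde\lambda-\lambda$ had a nonzero derivative of order less than $k$ at zero (order zero included), it would have a strict sign on some $(0,T)$, contradicting (c). So all these derivatives vanish, which gives $u(0)=0$ and $u'(t)=O(t^{k-1})$. Apply Proposition 3.4 with $\max(\alpha_n,0)<\beta<k$. ∎

## 4. Histories with the same length distribution

Throughout this section $n\ge5$. We start from a perturbation that is invisible to first order, and correct it by the implicit function theorem.

To keep densities positive at large times, we write $f(t)=e^{-t}h(t)$ and perturb $h$. Any $h\in V_0$ with $\inf h>0$ and $\int_0^\infty e^{-t}h=1$ defines a regular history
$$N(t)=\frac1{h(t)}\int_0^\infty e^{-x}h(t+x)\,dx.\tag{4.1}$$
For arbitrary $h\in V_0$ and $\operatorname{Re}r>0$, define
$$\Phi_r(h)=M_r(h,hS,\dots,hS^{m-1}),\qquad S=1-J_rh.$$
When $r=1$, substituting $h=e^tf$ in (3.3) gives
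$$\widehat{\Phi_1(h)}(\theta)=\frac{n!}2\Big(\frac{\theta+1}2\Big)^{m-1}\int_{t_1>\dots>t_m>0}\prod_{j=1}^mf(t_j)S(t_j)^{j-1}\,e^{-(\theta-1)Y}dt.\tag{4.2}$$
So two histories of the form (4.1) give the same law of $\ell_n$ exactly when they have the same $\Phi_1$. The parameter $r$ serves only to prove smoothness, through the scaling identity
$$\Phi_r\big(h(r\,\cdot)\big)(t)=\Phi_1(h)(rt),\qquad r>0.\tag{4.3}$$

### 4.1 The linearized problem

Call $h$ a *base* if it is positive, Lipschitz and eventually constant, and $\int_0^\infty e^{-t}h=1$. The base $h\equiv1$ corresponds to $N\equiv1$.

**Lemma 4.1.** *Let $h$ be a base, let $\gamma>0$, and put $\eta=\min(\gamma,1/2)$. Then*
$$R(r,u)=\Phi_r(h+u)-\Phi_r(h)-h(0)^{m-1}Au$$
*is an analytic map from $\{\operatorname{Re}r>0\}\times V_\gamma$ to $V_{\gamma+\eta}$.*

*Proof.* Let $S$ and $g_j=hS^{j-1}$ be formed from $h$, and let $\widetilde S$ and $\tilde g_j$ be formed from $h+u$. By (3.2), $S-1$ and $\widetilde S-1$ lie in $V_{1/2}$, and $\widetilde S-S\in V_{\gamma+1/2}$. By (3.1), $g_j-h(0)$ and $\tilde g_j-h(0)$ then lie in $V_\eta$, and
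$$\tilde g_j-g_j-u=u(\widetilde S^{j-1}-1)+h(\widetilde S^{j-1}-S^{j-1})\in V_{\gamma+\eta}.$$

Telescope $M_r(\tilde g)-M_r(g)$ as in Proposition 3.4. Replace $\tilde g_j-g_j$ by $u$, then every other argument by $h(0)$, and finally $M_r$ by $M_0$. By Lemma 3.1, each replacement makes an error in $V_{\gamma+\eta}$, and the end result is $h(0)^{m-1}Au$.

These bounds are locally uniform in $r$ and in complex-valued $u$. By (3.4), each value $R(r,u)(t)$ is holomorphic in $(r,u)$. A locally bounded map into a Banach space is holomorphic if its compositions with a separating family of continuous functionals are holomorphic ([2, Theorem 3.1], applied on complex lines). This proves the lemma. ∎

By the lemma, the derivative $B=D\Phi_1(h)$ is a bounded operator on $V_\beta$ for every $\beta>0$. Near time zero it resembles a multiple of $A$. At large times it resembles convolution with the measure $\rho=\rho[g_2,\dots,g_m]$ defined by
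$$\hat\rho(\theta)=\frac{n!}2\,\zeta^{m-1}\int_{t_2>\dots>t_m>0}\prod_{j=2}^mg_j(t_j)e^{-\zeta t_j}\,dt,\qquad\zeta=\frac{\theta+1}2.\tag{4.4}$$

To see that this is a measure, take $g_j=\chi_{a_j}$ and integrate as in Lemma 3.1. We find that $\rho$ is a fixed linear combination of the masses $e^{-z/2}\delta_{z/2}$, where $z$ is a sum of $m-1$ of the numbers $b_2,\dots,b_m$, with repetition allowed and with $b_2$ included. By superposition,
$$\|\rho\|_{TV}\le C\prod_{j\ge2}\|g_j\|_0,$$
and $\rho$ is supported on $[T/2,\infty)$ if $g_2\in V^T$.

For a base $h$ we take $g_j=hS^{j-1}$. These functions are absolutely continuous on $[0,\infty)$. The same representation then shows that $\rho$ is the sum of the atom $\binom n2h(0)^{m-1}\delta_0$ and an integrable function.

**Lemma 4.2.** *Let $h$ be a base and let $\beta>\alpha_n$. Suppose that $\hat\rho$ has no zero on the imaginary axis. Then it has a finite number $q$ of zeros in $\operatorname{Re}\theta>0$, counted with multiplicity, and $B:V_\beta\to V_\beta$ is injective with closed range of codimension $q$.*

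*Proof.* By Lemma 3.1(i), $B$ preserves every $V^T$. We treat small, large and intermediate times separately.

*Small times.* By Lemma 4.1, $B-h(0)^{m-1}A$ is bounded from $V_\beta$ to $V_{\beta+\eta}$ for some $\eta>0$. Its norm on $V_\beta/V^T$ is therefore $O(T^\eta)$. By Lemma 3.2, $B$ is invertible on $V_\beta/V^{T_0}$ for some $T_0>0$.

*Comparison with a convolution.* Put $Eu=Bu-\rho*u$. We claim that for every $T>0$,
$$u\in V^T\quad\Longrightarrow\quad Eu\in V^{3T/2}\ \text{ and }\ \|Eu\|_0\le Ce^{-T}\|u\|_0.\tag{4.5}$$
Differentiating $\Phi_1$ gives
$$Bu=M_1(u,g_2,\dots,g_m)+\sum_{j=2}^mM_1(g_1,\dots,\dot g_j,\dots,g_m),$$
where $\dot g_j=uS^{j-1}-(j-1)hS^{j-2}J_1u$.

We have $\|S\chi_T\|_0=2S(T)\le Ce^{-T}$ and $\|J_1u\|_0\le e^{-T}\|u\|_0$. So for $j\ge2$ the function $\dot g_j$ lies in $V^T$ and has norm at most $Ce^{-T}\|u\|_0$. By Lemma 3.1(i) and (ii), the sum over $j$ satisfies both conclusions of (4.5).

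In the first term of $Bu$, the constraint $t_1>t_2$ is automatic when $t_2<T$. Comparing (3.3) with (4.4), we obtain
$$M_1(u,g_2,\dots,g_m)-\rho*u=M_1(u,g_2\chi_T,g_3,\dots,g_m)-\rho[g_2\chi_T,g_3,\dots,g_m]*u.$$
Both terms on the right lie in $V^{3T/2}$, and $\|g_2\chi_T\|_0\le Ce^{-T}$. This proves (4.5).

*Large times.* The function $\hat\rho$ has a nonzero limit at infinity in the closed right half-plane, so it has finitely many zeros $\theta_1,\dots,\theta_q$ there. If a finite measure $\nu$ satisfies $\hat\nu(\theta_i)=0$, then $\hat\nu(\theta)/(\theta-\theta_i)$ is the transform of the integrable function
$$t\mapsto-\int_{(t,\infty)}e^{\theta_i(t-x)}\nu(dx).$$
We may therefore divide $\hat\nu$ by $(\theta-\theta_i)/(\theta+1)$, and this changes $\nu$ only by an integrable function.

Removing all $q$ factors from $\hat\rho$ leaves a measure that is invertible, by Wiener's lemma. Hence convolution with $\rho$ is injective on finite measures, and its range consists of those whose transforms vanish at the $\theta_i$ with the corresponding multiplicities. This range is closed and has codimension $q$.

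Identifying $u$ with $du$ and translating by $T$, we get the same operator on each $(V^T,\|\cdot\|_0)$. Being injective with closed range of codimension $q$ is stable under small perturbations in norm. By (4.5), $B$ has this property on $V^T$ for all large $T$.

*Intermediate times.* By (4.5), $B$ acts on $V^T/V^{3T/2}$ as convolution with $\rho$. This is a Volterra operator of the second kind on a bounded interval, so it is invertible.

Now take $T=(3/2)^KT_0$ with $K$ a large integer. The small and intermediate cases show that $B$ is invertible on $V_\beta/V^T$. Together with the statement on $V^T$, this proves the lemma. ∎

### 4.2 Proofs of Theorem 1.1(b), Theorem 2.1(b) and Corollary 1.3

From now on all function spaces are real. Choose exponents with
$$0<\gamma<\alpha_n<\beta<\gamma+\min(\gamma,1/2).$$
Here $\gamma$ can be as close to $\alpha_n$ as we like. Fix $d\ge1$. By Proposition 2.2(d), $P_n$ has distinct zeros $s_1,\dots,s_d$ with $\operatorname{Re}s_i>\gamma$ and $\operatorname{Im}s_i>0$. For $\xi\in\mathbb C^d\cong\mathbb R^{2d}$, put
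$$v_\xi(t)=e^{-t}\operatorname{Re}\sum_{i=1}^d\xi_it^{s_i}.$$
We need three properties of these functions.

1. We have $v_\xi\in V_\gamma$, because $\operatorname{Re}s_i>\gamma$.
2. We have $Av_\xi\in V_{\gamma+1}\subset V_\beta$, because $At^{s_i}=0$ and $e^{-t}-1$ vanishes at zero.
3. If $\xi\ne0$, then $v_\xi\notin V_\beta$. Indeed, the terms with $\xi_i\neq 0$ and the largest real part $\sigma<\beta$ equal $e^{-t}t^\sigma$ times a nonzero trigonometric polynomial in $\log t$, and such a polynomial does not tend to zero.

In the first two properties we may replace $v_\xi$ by $v_\xi(r\,\cdot)$, and the dependence on $r>0$ is analytic. For any base $h$, Lemma 4.1 now shows that
$$\Psi(\xi,r,w)=\Phi_r\big(h+v_\xi(r\,\cdot)+w\big)-\Phi_r(h)\tag{4.6}$$
is a real analytic map from $\mathbb R^{2d}\times(0,\infty)\times V_\beta$ to $V_\beta$. It satisfies $\Psi(0,r,0)=0$ and $D_w\Psi(0,1,0)=B$.

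*Proof of Theorems 1.1(b) and 2.1(b).* By rescaling we may assume $N_0=1$. Take $h\equiv1$, so that $g_j=e^{-(j-1)t}$. Then (4.4) gives
$$\hat\rho(\theta)=\binom n2\prod_{k=2}^m\frac{\theta+1}{\theta+k+1}.$$
This has no zero in $\operatorname{Re}\theta\ge0$, so $B$ is invertible by Lemma 4.2. The analytic implicit function theorem gives a unique small solution $w(\xi,r)$ of $\Psi=0$ for $(\xi,r)$ near $(0,1)$. Put
$$h_\xi=1+v_\xi+w(\xi,1).$$
Then $\Phi_1(h_\xi)=\Phi_1(1)$, and $h_\xi\to1$ uniformly as $\xi\to0$. By property 3, different values of $\xi$ give different functions $h_\xi$.

*Normalization.* For small $\xi$ the function $f=e^{-t}h_\xi$ is positive, and $\sigma=1-\int_0^\infty f$ is small. We show that $\sigma=0$. Evaluate (4.2) at $\theta=1$ and substitute $x_j=S(t_j)$. The identity $\Phi_1(h_\xi)=\Phi_1(1)$ gives $G(\sigma)=G(0)$, where
$$G(\sigma)=\int_{\sigma<x_1<\dots<x_m<1}\prod_{j=1}^mx_j^{j-1}\,dx.$$
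This is a polynomial in $\sigma$ with $G'(0)<0$. So $\sigma=0$ when $\xi$ is small.

Thus (4.1) defines distinct regular histories $N_\xi$ that satisfy (1.2) and are uniformly close to $1$. Since $h_\xi$ has a positive limit at infinity, $N_\xi(\infty)=1$. Since $h_\xi(0)=1$, we also have $N_\xi(0)=1$.

*Smoothness.* Write $w_\xi=w(\xi,1)$. By (4.3), the function $w_\xi(r\,\cdot)$ solves $\Psi(\xi,r,\cdot)=0$. Its norm is at most $\max(1,r^\beta)\|w_\xi\|_\beta$. For small $\xi$ and $r$ near $1$, uniqueness therefore gives
$$w_\xi(rt)=w(\xi,r)(t).$$
The map $r\mapsto w(\xi,r)$ is analytic with values in $V_\beta$. Hence $w_\xi$ is real analytic on $(0,\infty)$. Differentiating $k$ times at $r=1$ gives $t^kw_\xi^{(k)}(t)=O(t^\beta)$.

It follows that $(h_\xi-1)^{(k)}(t)=O(t^{\gamma-k})$ as $t\to0$, for every $k\ge0$. So
$$N_\xi=\frac{1-J_1h_\xi}{e^{-t}h_\xi}$$
is real analytic on $(0,\infty)$, is $C^k$ on $[0,\infty)$ for every integer $0\le k<\gamma$, and satisfies
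$$N_\xi(t)=1+O(t^\gamma)\qquad(t\to0).\tag{4.7}$$
Taking $\gamma$ close to $\alpha_n$ completes the proof. ∎

*Proof of Corollary 1.3.* We may assume that $N_0=1$ and that $\gamma$ is close to $\alpha_n$. Take $N_*=N_\xi$ for a small $\xi\ne0$, and let $\lambda_*=1/N_*$. The length has the same law under $H_1$ as under $N_*$, so it suffices to compare $N_*$ with $H_2$.

These two histories differ only on $[0,\delta)$. Let $K_t$ be the number of lineages at time $t$. By (4.7), the relative entropy between the laws of the whole tree is
$$\mathbb E_{N_*}\int_0^\delta\binom{K_t}2(\lambda_*\log\lambda_*-\lambda_*+1)\,dt\le\binom n2\int_0^\delta(\lambda_*-1)^2dt\le C\delta^{1+2\gamma}.$$
Relative entropy adds over independent loci and cannot increase when trees are replaced by their lengths. Pinsker's inequality now gives the bound on the total variation distance $\mathcal E$.

For the last assertion, choose $t$ with $\Lambda_*(t)\ne t$. The probabilities under $H_1$ and $H_2$ that a pair has coalesced by time $t$ stay a positive distance apart as $\delta\to0$. A bounded number of pairs therefore suffices. ∎

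### 4.3 Proof of Theorem 1.2

We first approximate $N$ by a history to which Lemma 4.2 applies. We may assume that $N$ is Lipschitz and eventually constant. The function
$$F(z)=\int_{t_2>\dots>t_m>0}\prod_{j=2}^mf(t_j)S(t_j)^{j-1}e^{-zt_j}\,dt$$
is holomorphic on $\operatorname{Re}z>-2/N(\infty)$ and satisfies $F(0)>0$. So it has countably many zeros, and changing the unit of time dilates them. Choose a unit in which $N(\infty)$ is very close to $1$ and $F$ has no zero on $\operatorname{Re}z=-1/2$.

The measure (4.4) formed from $g_j=e^tfS^{j-1}$, $j\ge2$, has transform $\frac{n!}2\zeta^{m-1}F(\zeta-1)$. On the imaginary axis this has no zero, and it has a nonzero limit at infinity. It is therefore bounded away from zero there.

Now modify $N$ after a large time $\tau$, so that it is linear on $[\tau,\tau+1]$ and equal to $1$ afterwards. This is a small relative change, and the new history comes from a base $h$. For $j\ge2$, the function $g_j$ changes by $O(e^\tau S(\tau)^2)$ in $V_0$, which tends to zero as $\tau\to\infty$. For large $\tau$, Lemma 4.2 therefore applies to $h$, with some codimension $q$.

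Let $W=\{w\in V_\beta:\int_0^\infty e^{-t}w=0\}$. The image $B(W)$ is closed and has codimension $q+1$; let $\Pi$ be a bounded projection onto it. Choose $d$ with $2d>q+1$, and fix $w_0\in V_\beta$ with $\int_0^\infty e^{-t}w_0=1$. In (4.6), substitute
$$w=w'-\Big(\int_0^\infty e^{-t}v_\xi\Big)w_0,\qquad w'\in W.$$
For small $\xi$, the implicit function theorem solves $\Pi\Psi(\xi,1,w)=0$ for $w'$. The resulting functions $h_\xi=h+v_\xi+w$ are distinct, normalized and uniformly close to $h$. They define regular histories by (4.1).

The smooth map $\xi\mapsto\Phi_1(h_\xi)-\Phi_1(h)$ takes values in $\ker\Pi$, which has dimension $q+1<2d$. In a small open ball around $0$, choose a point where the rank of its derivative is maximal. By the constant rank theorem [11], the level set through that point contains a curve. All histories along this curve give the same law of $\ell_n$. ∎

## 5. The zeros of $P_n$

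We now prove Proposition 2.2. Call $Q$ a *vertical limit* if $P_n(\cdot+i\tau_j)\to Q$ locally uniformly for some real sequence $\tau_j$. Every vertical limit tends to $\binom n2$ as $\operatorname{Re}s\to\infty$, so it is not identically zero. By Hurwitz's theorem,
$$\text{every zero of a vertical limit has real part at most }\alpha_n.\tag{5.1}$$
The logarithms of the primes are rationally independent. By Kronecker's theorem, we can therefore choose $\tau_j\to\infty$ so that $p^{-i\tau_j}$ tends to a prescribed unimodular number for each prime $p\le n$.

*Proof of (d).* Suppose that $P_n(\sigma_j+i\tau_j)\to0$ with $\sigma_j\ge\beta$. Then $\sigma_j$ is bounded, and along a subsequence we get a vertical limit with a real zero $\sigma\ge\beta$. This contradicts (5.1).

For the second claim, choose $\tau_j\to\infty$ with $P_n(\cdot+i\tau_j)\to P_n$. Let $s$ be a zero with $\operatorname{Re}s>\gamma$. Hurwitz's theorem gives zeros at $s+i\tau_j+o(1)$. ∎

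*Proof of (a).* Let
$$Q(s)=\binom n2-\sum_{k=3}^n\binom nk(2/k)^s.$$
This function increases on the real line and has a unique real zero $\sigma_n$. Since $|P_n(s)|\ge Q(\operatorname{Re}s)$, we have $\alpha_n\le\sigma_n$ for every $n\ge3$.

For $n\le7$, let $p^{-i\tau_j}\to-1$ for every prime $p\le7$. Then $(-1)^k(2/k)^{i\tau_j}\to-1$ for each of $k=3,4,5,6,7$. So $Q$ is a vertical limit, and (5.1) gives $\sigma_n\le\alpha_n$. ∎

For larger $n$, a single prime gives a lower bound.

**Lemma 5.1.** *If $n\ge4$ and $p$ is a prime with $n/2<p\le n$, then*
$$\alpha_n\ge\frac{\log\big(\binom np/\binom n2\big)}{\log(p/2)}.$$

*Proof.* Write $P_n(s)=D(s)-\binom np(2/p)^s$, and let $\beta>\alpha_n$. The prime $p$ divides no other $k\le n$. So $D(s)-\omega\binom np(2/p)^s$ is a vertical limit whenever $|\omega|=1$.

By (5.1), $|D(s)|$ never equals $\binom np(2/p)^{\operatorname{Re}s}$ on the half-plane $\operatorname{Re}s\ge\beta$. It is the larger of the two when $\operatorname{Re}s$ is large, and hence throughout the half-plane. Thus $1/D$ is bounded and holomorphic there, and on the boundary line its modulus is at most $(p/2)^\beta/\binom np$. By the Phragmén–Lindelöf principle, the same bound holds inside.

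Letting $s\to+\infty$ gives $\binom np\le\binom n2(p/2)^\beta$. Now let $\beta$ decrease to $\alpha_n$. ∎

*Proof of (b).* The value $Q(0)=n^2+1-2^n$ is positive for $n=3,4$ and negative for $n=5,6,7$. By (a), this settles $n\le7$.

For $n\ge8$ we use Bertrand's postulate, which gives a prime $p$ with $j<p<2j-2$ for every integer $j\ge4$. Taking $j=\lfloor n/2\rfloor$ yields $n/2<p\le n-3$. Then $\binom np\ge\binom n3>\binom n2$, and Lemma 5.1 gives $\alpha_n>0$. ∎

*Proof of (c).* By the prime number theorem, we can take $p=(1/2+o(1))n$ in Lemma 5.1. Then $\binom np=2^{n-o(n)}$, so $\alpha_n\ge(1-o(1))\,n/\log_2n$.

For the upper bound, fix $\varepsilon>0$, and put $s=(1+\varepsilon)n/\log_2n$ and $K=n/(\log n)^3$. Splitting the sum at $K$ gives
$$\sum_{k=3}^n\binom nk(2/k)^s\le n^{K+1}(2/3)^s+2^n(2/K)^s\longrightarrow0.$$
So $Q(s)>0$ for large $n$, and $\alpha_n\le\sigma_n<s$. ∎

## 6. Discussion

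The genealogy of five individuals contains that of any four of them. Nevertheless, the law of the length determines the history for the smaller sample and not for the larger one. The information is lost when the branches are added together. Full sequence data retain it, because the count can be repeated on a subsample of size at most four. A method based on tree lengths in large samples can therefore recover identifiability by also using one small sample size.

Our negative results concern the law of the length at a single locus. They do not cover methods, such as [16], that also model the dependence between linked loci.

### 6.1 Open problems

**Exceptional histories.** Theorem 1.2 shows that ambiguous histories are dense when $n\ge5$. Is any regular history determined by its length distribution? Zeros of $\hat\rho$ in the right half-plane obstruct our construction at a prescribed base, and we do not know whether this obstruction can always be removed.

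**The size of the ambiguity.** Our examples are small perturbations, and the constant in Corollary 1.3 is not explicit. How far from constant can a history be while satisfying (1.2)? In particular, can it contain a severe bottleneck?

**Other summaries.** The number of singletons measures the external length of the tree, which depends on the topology as well as on the coalescence times. Does it have a similar threshold in the sample size? The same question can be asked for the joint law of the lengths at two linked loci.
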